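# Cluster Locally, Label Globally: Under Bounded Heterogeneity, Small Global Models Exist Exactly for Littlestone Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with local representations rests on the premise that the shared model can be small if every device encodes its own data. We determine when this holds for realizable binary classification, with devices that have private unlabeled samples and a common random seed. We measure the heterogeneity of device distributions $D_m$ by $\sum_x\max_m D_m(x)$ and bound it by $\kappa$. For each $\kappa>1$, every error level $\epsilon>0$ is attainable with a global model of finitely many bits if and only if the hypothesis class has finite Littlestone dimension. In that case $O(\kappa v/\epsilon)$ bits suffice, where $v$ is the VC dimension. This is optimal in the worst case over such classes when $\kappa\ge2$, $v\ge3$ and $\epsilon\le1/4$. For every other class, no finite global model can guarantee to beat a coin flip at $\kappa=2$. The unlabeled sample size in our general construction is independent of the domain size, but very large. If every device distribution dominates a fixed multiple of the average distribution, polynomially many samples suffice. We make no claim of computational efficiency.

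## 1 Introduction

In federated learning, many devices train a predictor without pooling their data [2], and the size of the shared model is a central cost. Liang et al. [1] proposed keeping a *local representation* on each device and sharing only a *global model* that acts on it. They argued that the global model can then be much smaller, and that the representations can stay compatible across heterogeneous devices. Their experiments support this. Their theory concerns an interpolation of two full-size linear models, so it leaves both claims open.

The difficulty is that a short message must mean the same thing to devices that built their encoders from different samples of different distributions. We ask for which hypothesis classes this is possible, and how short the message can be. We allow arbitrary encoders and decoders, so our lower bounds do not depend on an architecture. For binary labels given by a common target in a known class, we obtain three answers.

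1) *Synchronization:* If the Littlestone dimension is finite and heterogeneity is bounded, sufficiently large unlabeled samples give local encoders that agree with one common encoder on almost all their data. This needs a shared seed but no communication.

2) *Efficiency:* For these classes, a global model of $O(\kappa v/\epsilon)$ bits has error $\epsilon$, even when some devices have disjoint supports. It can be trained in one round, with one requested label per participating device. The size is optimal in the worst case for $\kappa\ge2$, $v\ge3$ and $\epsilon\le1/4$. Without local representations, the size is unbounded already among classes of Littlestone dimension two.

3) *Heterogeneity:* For every class of infinite Littlestone dimension, any bound $\kappa>1$ leaves a worst-case error floor that no finite amount of communication and local data removes.

## 2 Related Work

**Federated Learning** with partly personalized models has been analyzed mainly for shared representations with local heads [3], or for nearby parameters [4]. Practical methods align local encoders by exchanging class prototypes [5] or using a common unlabeled dataset [6]. Our encoders use neither.

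**Distributed Learning** of a VC class is possible by transmitting $O(v\log(1/\epsilon))$ examples [7, 8, 9]. The bit cost of an example grows with the domain. Without side information, the cost of describing a classifier is governed by its representation dimension [10], which can greatly exceed its Littlestone dimension [11]. Recent work on universal features [12] and semi-replicable learning [13] uses an unlabeled sample *shared* by all parties. Our samples are private and come from different distributions.

**Stability** is closely tied to Littlestone dimension, which characterizes online and approximately private learnability [14, 15]. See [16, 17, 18] for quantitative bounds. Replicable learners [19, 20] agree across samples from one distribution. We need agreement across different distributions, with a description length controlled by the VC dimension.

Our proofs adapt several known ideas. The partitions are a form of stable regularity [21], with scale-dependent errors as in [22]. We also use Poisson correlated sampling [23] and linear retrieval structures [24]. The Ramsey argument is related to [15, 25]. Theorem 5 combines irreducibility [16, 17] with random-order clustering [26].

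## 3 Local Global Prototype Learning

Our method, LG-Proto, groups the inputs that nearly all behave alike under each hypothesis. Each group is named by that behavior, and the global model stores labels for a small random set of names.

**Notation:** The domain $\mathcal X$ is countable. The class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $v\ge1$ and Littlestone dimension $\lambda=\operatorname{Ldim}\mathcal F$. The latter is the largest depth of a complete binary tree of queries in $\mathcal X$ whose every branch is realized by a member of $\mathcal F$. We write $\lambda^*$ for the Littlestone dimension of the dual class $\{f\mapsto f(x):x\in\mathcal X\}$.

A *population* is a finite list of distributions $D_1,\dots,D_M$, with average $\bar D$. Its *heterogeneity* is $\sum_x\max_m D_m(x)$. This equals $1$ for identical devices and $M$ for disjoint ones. It is at most $\kappa$ exactly when some distribution $\mu$ satisfies $D_m\le\kappa\mu$ for all $m$. For example, if each device mixes two of ten common sources equally, it is at most $5$ for every $M$.

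A *scheme* of size $B$ with $n$ local samples consists of a data-independent shared seed $\omega$ and a predictor
$$\hat f(x;\omega,S,\theta)\in[0,1],\qquad S\in\mathcal X^n,\quad\theta\in\{0,1\}^B.$$
The value is the probability of predicting $1$. This covers every global model $\theta$ applied to an encoder learned from the unlabeled sample $S$. For a target $f\in\mathcal F$, let
$$\mathcal E(\omega,\theta)=\frac1M\sum_{m=1}^M\mathbb E_{S\sim D_m^n,\;x\sim D_m}\big|\hat f(x;\omega,S,\theta)-f(x)\big|.$$
The *error* of the scheme is $\mathbb E_\omega\min_\theta\mathcal E(\omega,\theta)$. Lower bounds therefore hold even if the server knows the target and the population.

Let $B^*(\mathcal F,\kappa,\epsilon)$ be the least size of a scheme, with any finite $n$, whose error is at most $\epsilon$ for all targets and all populations of heterogeneity at most $\kappa$. It is $\infty$ if there is no such scheme.

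### 3.1 Local Representation Learning

Call $A\subseteq\mathcal X$ *$\gamma$-pure* under a distribution $P$ if
$$\min_{y\in\{0,1\}}P\big(A\cap f^{-1}(y)\big)\le\gamma\quad\text{for every }f\in\mathcal F.$$
To *refine* a partition to purity $\gamma$, repeatedly split an impure cell by a hypothesis that violates this condition, making choices by a fixed rule. Each new cell has mass above $\gamma$, so the process stops.

The *prototype* of a cell $A$ is the function $p_A:\mathcal F\to\{0,1\}$ giving the $P$-majority label of each hypothesis on $A$, with ties resolved to $0$. Cells separated by a split have different prototypes.

Given $\lambda<\infty$ and $\eta\in(0,1/4)$, set $J=\lceil\kappa(\lambda^*+1)/\eta\rceil$, $\gamma_0=1$, and
$$\tau_j=\frac{\eta\gamma_{j-1}}{\kappa},\qquad\sigma_j=\frac{\eta\tau_j}{4},\qquad\gamma_j=\frac{\sigma_j^2}{2\kappa}\qquad(1\le j\le J).\tag{1}$$
The seed contains a uniform $j\in[J]$. A device refines $\{\mathcal X\}$ to purity $\sigma_j$ under its empirical distribution $\hat D$. We call the resulting cells *leaves*. Its encoder $\ell$ maps $x$ to the prototype of the leaf containing $x$.

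### 3.2 Global Aggregation

For target error $\epsilon$, set
$$s=\frac{8v}{\epsilon},\quad K=\lceil4\kappa s\rceil,\quad B=K+\Big\lceil\log_2\frac8\epsilon\Big\rceil,\quad T=\Big\lceil\frac{8K^2}{\epsilon}\Big\rceil,\quad\eta=\frac{\epsilon}{64s(T+1)}.\tag{2}$$
Only countably many prototypes arise from finite samples. For each such $p$, the seed contains an independent unit-rate Poisson process $\Pi_p$ and an independent uniform vector $a_p\in\mathbb F_2^B$.

> **Algorithm 1: LG-Proto**
>
> **Every device:**
> 1. Builds $\ell$ from its unlabeled sample.
> 2. For each leaf $Q$ with prototype $p$, draws $\Pi_p(s\hat D(Q))$ sample indices in $Q$, uniformly with replacement. These indices, their points and their prototypes are *selected*.
>
> **Each of $T$ training devices, if it has a selected prototype:**
>
> 3. Picks a uniform selected prototype $p$ and a selected point $x$ in its leaf.
> 4. Requests the label $y=f(x)$ and uploads $(a_p,y)$.
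>
> **The server:**
>
> 5. Broadcasts a solution $\theta\in\mathbb F_2^B$ of the uploaded equations $\langle a_p,\theta\rangle=y$, or $0$ if there is none.

### 3.3 Inference at Test Time

A new device performs steps 1 and 2 and gives each selected point $x$ the label $\langle a_{\ell(x)},\theta\rangle$. It runs the one-inclusion predictor [27] on these examples, using each selected index once. If the labels are inconsistent with $\mathcal F$, it predicts $0$. It needs no labels of its own.

## 4 Theoretical Analysis

We first consider two baselines, then analyze LG-Proto, and then prove that its scope and size are optimal. Proofs are in the Appendix.

**Analysis of baselines:** Purely local training on $N$ labels achieves expected error $v/(N+1)$ [27]. A purely global scheme has $n=0$. For $\epsilon\le1/32$, rounding and Markov's inequality turn it into a probabilistic representation in the sense of [10]. By [11], it needs $\Omega(\lambda)$ bits. For lines in $\mathbb F_p^2$ it needs $\Omega(\log p)$ bits, although $v=\lambda=2$. Two elementary limits also apply to schemes with local data.

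**Proposition 1.** *(a) For $\epsilon<1/2$, $B^*(\mathcal F,\kappa,\epsilon)\ge(1-H_2(\epsilon))v$, where $H_2$ is the binary entropy. (b) If a scheme has error at most $\epsilon$ on all populations, with no bound on heterogeneity, then so does a scheme of the same size with $n=0$.*

So local representations can help only if the population is restricted.

**Analysis of LG-Proto:** Bounded heterogeneity is enough for independently trained encoders to coincide.

**Theorem 1.** *Let $\lambda<\infty$, $\kappa\ge1$ and $0<\eta<1/4$. There is $n_0=n_0(\lambda,\kappa,\eta)$ with the following property. For every distribution $\mu$ there are encoders $\ell_1^*,\dots,\ell_J^*$ such that, for all $D\le\kappa\mu$, $f\in\mathcal F$ and $n\ge n_0$,*
$$\ell(x)=\ell_j^*(x)\qquad\text{and}\qquad\ell(x)(f)=f(x)$$
*hold for all but an expected $4\eta$ fraction of the points $x$ of $S\sim D^n$.*

The devices do not know $\mu$. They nevertheless obtain exactly equal prototypes, which is what allows hashing.

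**Theorem 2.** *Let $\lambda<\infty$ and $0<\epsilon\le1/2$, and let the population have heterogeneity at most $\kappa$. Draw the training devices and one test device independently and uniformly, each with a fresh sample of size $n\ge\max\{n_0,s\}$. For every target in $\mathcal F$, LG-Proto has expected test error at most $\epsilon$. Its global model has $B\le36\kappa v/\epsilon$ bits. Each of its $T=O(\kappa^2v^2/\epsilon^3)$ training devices requests at most one label and uploads at most $B+1$ bits.*

The Littlestone dimension affects only the unlabeled sample size. That size is doubly exponential in $J$.

**Analysis of arbitrary schemes:** Finite Littlestone dimension is also necessary.

**Theorem 3.** *Let $\lambda=\infty$ and $\zeta>0$.*

*(a) For every $\rho\in(0,1]$, every scheme has error at least $\rho/2-\zeta$ on some target and some two-device population of heterogeneity $1+\rho$. This population also satisfies $D_m\ge(1-\rho)\bar D$.*

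*(b) If the predictor also receives $N$ independent labeled examples from its device, its error is at least $\frac1{2e(N+1)}-\zeta$ on some target and some population of heterogeneity $1+\frac1{N+1}$.*

*Both bounds hold for interactive protocols that exchange a bounded number of bits with the test device, when the server is not told which device was drawn.*

For a fixed such class of finite VC dimension, part (b) says that bounded communication cannot improve the worst-case order $1/N$ of local training. This includes linear classifiers on rational inputs of unbounded precision.

The next result shows that the cost of heterogeneity in Theorem 2 is real.

**Theorem 4.** *For every integer $v\ge3$, $\kappa\ge1$ and $0<\epsilon\le1/4$, some finite class $\mathcal F$ of VC dimension at most $v$ satisfies*
$$B^*(\mathcal F,\kappa,\epsilon)\ge\Big\lfloor\frac v3\Big\rfloor\frac{\kappa-1}{28\epsilon}.$$

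Proposition 1 and Theorems 2–4 together give the characterization.

**Corollary 1.** *Let $\kappa>1$ and $0<\epsilon<\frac12\min\{\kappa-1,1\}$. Then $B^*(\mathcal F,\kappa,\epsilon)$ is finite if and only if $\lambda$ is finite, and in that case*
$$(1-H_2(\epsilon))\,v\le B^*(\mathcal F,\kappa,\epsilon)\le36\kappa v/\epsilon.$$
*For $\kappa\ge2$, $v\ge3$ and $\epsilon\le1/4$, its maximum over classes with finite Littlestone dimension and VC dimension at most $v$ is $\Theta(\kappa v/\epsilon)$.*

Thus the Littlestone dimension decides whether a small global model exists. For fixed $\kappa$ and $\epsilon$, the VC dimension then determines its size up to constants.

**Analysis under overlap:** When every device sees some of each part of the population, a different scheme needs far less local data.

**Theorem 5.** *Let $\lambda<\infty$, $0<c\le1$ and $0<\epsilon\le1/2$. There is a scheme with*
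$$n=\tilde O\Big(\frac{v\lambda^3}{c\epsilon^2}\Big),\qquad B=O\Big(v\log\frac{\lambda}{c\epsilon}\Big)$$
*whose error is at most $\epsilon$ for every target and every population with $D_m\ge c\bar D$ for all $m$.*

Here $\tilde O$ hides logarithms of $\lambda/(c\epsilon)$. This theorem bounds the size of the global model, not the cost of training it. For fixed $v$, $c$ and $\epsilon\le1/32$, it replaces the $\Omega(\lambda)$ bits of any purely global scheme by $O(\log\lambda)$. By Theorem 3(a), arbitrarily small error again requires finite $\lambda$ whenever $c<1$.

## 5 Conclusion

For realizable binary classification with a shared seed and a heterogeneity bound $\kappa>1$, local representations give arbitrarily accurate global models of finite size exactly for Littlestone classes. We have not shown that polynomially many unlabeled samples suffice without overlap, and our algorithms may require exhaustive search. The converse does not cover identically distributed devices. It also gives only very weak quantitative restrictions for models of fixed numerical precision.

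# Appendix

## A Theoretical Analysis

Besides Ramsey's theorem, Sauer's lemma and VC uniform convergence, we use these standard facts.

- **(F1)** Set $\operatorname{Ldim}\emptyset=-1$. If both restrictions of a class at some point have Littlestone dimension at least $i\ge0$, the class has dimension at least $i+1$. A class of dimension $\lambda$ has a deterministic online learner making at most $\lambda$ mistakes [14].
- **(F2)** If $\lambda=\infty$, then for every $L$ there are points $x_0,\dots,x_L$ and hypotheses $f_0,\dots,f_L$ with $f_b(x_a)=\mathbf 1[a\le b]$. If $\lambda<\infty$, then $\lambda^*$ is bounded by a function of $\lambda$. Both follow from the theorem of Shelah and Hodges relating trees to thresholds; see [15].
- **(F3)** On $t$ independent realizable examples, the one-inclusion predictor has expected error at most $v/(t+1)$ [27].
- **(F4)** Draw $O(\alpha^{-1}(v\log(1/\alpha)+\log(1/\beta)))$ points from $P$. With probability at least $1-\beta$, any two members of a class of VC dimension $v$ that agree on them differ on $P$-mass at most $\alpha$ [28].

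### A.1 Analysis of Baselines

**Proof of Proposition 1.** (a) Take one device, uniform on a shattered set of $v$ points, and make the $v$ labels uniformly random. Given $\omega$, predictions depend on the labels only through $\theta$. The rate–distortion bound for fair bits gives $B\ge(1-H_2(\epsilon))v$.

(b) Use the predictor $\hat f(x;\omega,(x,\dots,x),\theta)$. Its error under the uniform distribution on a finite multiset equals the original error on the corresponding population of point masses. Such distributions are dense in total variation. With $n=0$, the error depends continuously on $\bar D$ and on no other feature of the population. ∎

### A.2 Analysis of LG-Proto

**Proof of Theorem 1.** Let $\mathcal P_0=\{\mathcal X\}$, and obtain $\mathcal P_j$ by refining $\mathcal P_{j-1}$ to purity $\gamma_j$ under $\mu$. Then $|\mathcal P_j|\le1/\gamma_j$. Let $\ell_j^*(x)$ be the $\mu$-prototype of the cell of $\mathcal P_j$ containing $x$. Call a cell $A\in\mathcal P_j$ *heavy* if $\mu(A)\ge\tau_j$, and *light* otherwise.

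*Step 1: light cells have little mass.* Define the rank of a set $A$ as the Littlestone dimension of $\{f\mapsto f(x):x\in A\}$. As $j$ increases, the rank of the cell containing a fixed point drops at most $\lambda^*$ times. For uniform $j$, the cells whose rank dropped at step $j$ therefore have expected $\mu$-mass at most $\lambda^*/J\le\eta/\kappa$.

Any two cells are separated by a hypothesis. By (F1), each cell of $\mathcal P_{j-1}$ therefore contains at most one cell of $\mathcal P_j$ of the same rank. The light cells among these have total mass at most $\tau_j/\gamma_{j-1}=\eta/\kappa$. Since $D\le\kappa\mu$,
$$\mathbb E\,\hat D(\text{light cells})\le2\eta.\tag{3}$$

*Step 2: sampling preserves purity.* Fix $j$ and drop the subscripts in (1). Let $\Omega$ be the event that
$$\hat D\big(A\cap g^{-1}(y)\big)\le D\big(A\cap g^{-1}(y)\big)+\gamma\quad\text{for all }A\in\mathcal P_j,\ g\in\mathcal F,\ y\in\{0,1\}.$$
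These sets form at most $2/\gamma$ classes of VC dimension at most $v$. Hence $\Pr(\Omega)\ge1-\eta$ once $n\ge C\gamma_J^{-2}(v+\log(1/(\eta\gamma_J)))$, for an absolute constant $C$. By (F2) and $v\le\lambda$, this threshold is bounded by some $n_0(\lambda,\kappa,\eta)$. On $\Omega$, every heavy $A$ and every $g\in\mathcal F$ satisfy
$$\hat D\{x\in A:g(x)\ne p_A(g)\}\le(\kappa+1)\gamma\le\sigma^2,\tag{4}$$
$$\hat D(A)\le\kappa\mu(A)+2\gamma\le2\kappa\mu(A).\tag{5}$$

*Step 3: prototypes are recovered exactly.* Assume $\Omega$, and let $A$ be heavy with $\hat D(A)\ge4\sigma$. Descend the device's tree of splits, taking side $p_A(g)$ at each split by $g$. This reaches a leaf $Q$ after fewer than $1/\sigma$ splits. By (4), $\hat D(A\setminus Q)\le\sigma$. So for every $g\in\mathcal F$,
$$\hat D\{x\in Q:g(x)=p_A(g)\}\ge4\sigma-\sigma-\sigma^2>\sigma.$$
Since $Q$ is $\sigma$-pure, the other label has mass at most $\sigma$ in $Q$. The prototype of $Q$ is therefore exactly $p_A$.

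Call $x$ *good* if it lies in a heavy cell $A$, $\ell(x)=p_A$, and $f(x)=p_A(f)$. On $\Omega$, the points that are not good have empirical mass at most $4\sigma$ in each heavy cell. There are at most $1/\tau$ heavy cells, and $4\sigma/\tau=\eta$.

Let $\beta$ be the empirical mass of points that are not good when $\Omega$ holds, and let $\beta=1$ otherwise. Together with (3), we obtain
$$\mathbb E\beta\le\eta+\eta+2\eta=4\eta.\tag{6}$$
Every good point satisfies both claimed identities. ∎

**Proof of Theorem 2.** Choose $\mu$ with $D_m\le\kappa\mu$ for all $m$, and keep the notation above. Among the prototypes indexed by the seed, define the *anchors*
$$\mathcal A=\big\{p_A:\ A\in\mathcal P_j\text{ is heavy and }\Pi_{p_A}(2\kappa s\mu(A))\ge1\big\}.$$
This set depends only on $\mu$ and the seed. Call a device *clean* if all its selected points are good and all its selected prototypes are anchors.

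*Step 1: devices are usually clean.* Condition on the device's identity, $j$ and $S$. Distinct leaves use independent Poisson processes. So the numbers of times the $n$ indices are drawn are independent Poisson variables of mean $s/n$.

Assume $\Omega$. The expected number of draws that are not good is $s\beta$. For a leaf $Q$ with prototype $p$, let $G_Q$ be its set of good points. The expected number of arrivals of $\Pi_p$ in $(s\hat D(G_Q),s\hat D(Q)]$, summed over all leaves, is also $s\beta$.

Suppose both counts are zero and $p$ is selected. Then $\Pi_p(s\hat D(G_Q))\ge1$. The set $G_Q$ lies in the unique heavy cell with prototype $p$, so (5) gives $p\in\mathcal A$. The device is thus clean except with conditional probability $2s\beta$. This bound is trivial outside $\Omega$. By (6), a device is unclean with probability at most $8s\eta$.

*Step 2: the decoded labels are usually correct.* Consider four failure events.

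1. *There are more than $K$ anchors.* Their number is dominated by a Poisson variable of mean $2\kappa s$. By Chebyshev's inequality, the probability is at most $1/(2\kappa s)\le\epsilon/16$.
2. *There are at most $K$ anchors, but their vectors $a_p$ are linearly dependent.* The vectors are independent of $\mathcal A$, so the probability is at most $2^{K-B}\le\epsilon/8$.
3. *One of the $T+1$ devices is unclean.* The probability is at most $8s\eta(T+1)=\epsilon/8$.
4. *There are at most $K$ anchors and the test device is clean, but it selects a prototype that no training device picked.* Condition on the seed. Let $q_p$ be the probability that a random device is clean and selects $p$. Each training device independently picks $p$ with probability at least $q_p/K$. The probability of this event is therefore at most
$$\sum_{p\in\mathcal A}q_pe^{-Tq_p/K}\le K^2/T\le\epsilon/8.$$

Outside these events, each uploaded equation reads $\langle a_p,\theta\rangle=p(f)$ for an anchor $p$, so the system is solvable. It includes every prototype selected by the test device. All that device's decoded labels are then correct.

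*Step 3: correct labels suffice.* By Step 1, the test device selects each index independently with probability $1-e^{-s/n}\ge s/(2n)$, independently of $S$. Given their number $t$, its selected points are independent draws from its distribution. Since $t$ is binomial, $\mathbb E[1/(t+1)]\le2/s$. With the true labels, (F3) bounds the expected error by $2v/s=\epsilon/4$.

The actual error is at most $\epsilon/4+7\epsilon/16<\epsilon$. The resource bounds follow from (2). Minimizing over $\theta$ can only improve on the trained value, so also $B^*(\mathcal F,\kappa,\epsilon)\le B$. ∎

### A.3 Analysis of Arbitrary Schemes

For a vector-valued map $\Phi$ on $r$-tuples and a distribution $P$, write $\Phi_P=\mathbb E_{\mathbf x\sim P^r}\Phi(\mathbf x)$.

**Lemma 1.** *For all $r\ge1$ and $\xi>0$ there are $k,L$ with the following property. For every map $\Phi$ from $[L]^r$ to the unit ball of a real Hilbert space, there is $I\subseteq[L]$ of size $2k$ such that $\|\Phi_P-\Phi_{P'}\|\le\xi$ for all distributions $P,P'$ on $I$ whose atoms are at most $1/k$.*

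**Proof.** Fix a large integer $q$ and put $k=q+r$. The *pattern* of a tuple records the order relations and equalities among its entries. Apply Ramsey's theorem once for each pattern of length $2r$. For $L$ large enough in terms of $r$ and $q$, we obtain $I$ of size $2k$ on which $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ is within $1/q$ of a number $b(\pi)\in[-1,1]$. Here $\pi$ is the pattern of $(\mathbf x,\mathbf y)$.

Suppose $\pi$ and $\pi'$ have all entries distinct and differ by exchanging an entry $x_i$ with an adjacent entry $y_{i'}$. Fix all entries other than $x_i$, leaving $q$ free positions of $I$ immediately on each side of $y_{i'}$. Let $u$ and $u'$ be the averages of $\Phi(\mathbf x)$ as $x_i$ ranges over the left and the right positions.

For any two different positions, taken in increasing order, the resulting pair of tuples has the same pattern. Their inner product is thus within $1/q$ of one number $b$. Expand $\|u-u'\|^2$ and subtract $b$ from every inner product, which is allowed because the coefficients sum to zero. The diagonal terms and the off-diagonal terms each contribute at most $4/q$. Taking the inner product of $u-u'$ with $\Phi(\mathbf y)$ gives
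$$|b(\pi)-b(\pi')|\le\sqrt{8/q}+2/q\le5/\sqrt q.$$

At most $r^2$ exchanges move all of $\mathbf x$ before all of $\mathbf y$. So when all entries are distinct, the inner product is within $6r^2/\sqrt q$ of a number determined by the internal orders of the two tuples.

Now draw $\mathbf x\sim P^r$ and $\mathbf y\sim(P')^r$ independently. A repeated entry has probability at most $2r^2/k$. Given that there is none, the two internal orders are independent and uniform. Hence $\langle\Phi_P,\Phi_{P'}\rangle$ is within $O(r^2/\sqrt q)$ of a constant that does not depend on $P$ or $P'$. This includes the case $P=P'$. Expanding the square gives $\|\Phi_P-\Phi_{P'}\|^2=O(r^2/\sqrt q)$. ∎

**Proof of Theorem 3.** (a) Take $k,L$ from Lemma 1 with $r=n+1$ and $\xi=2^{-B/2}\zeta$. Take $x_0,\dots,x_L$ from (F2), and identify $x_a$ with $a$. In the space $L^2(\omega,\theta)$, with $\theta$ uniform, define
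$$\Phi(t_0,\dots,t_n)=\hat f\big(t_0;\omega,(t_1,\dots,t_n),\theta\big),\qquad t_i\in[L].$$
Let $P_-$ and $P_+$ be uniform on the lower and upper halves of the resulting set $I$. Choose a target equal to $1$ on the lower half and $0$ on the upper half. Set
$$D_1=\tfrac{1+\rho}2P_-+\tfrac{1-\rho}2P_+,\qquad D_2=\tfrac{1-\rho}2P_-+\tfrac{1+\rho}2P_+.$$
This population has the stated properties, and its atoms are at most $1/k$.

Device $m$ predicts $1$ with overall probability $\Phi_{D_m}(\omega,\theta)$. The true probabilities of label $1$ differ by $\rho$. Therefore
$$2\mathcal E(\omega,\theta)\ge\rho-\big|\Phi_{D_1}(\omega,\theta)-\Phi_{D_2}(\omega,\theta)\big|.$$
The claim follows because
$$\mathbb E_\omega\max_\theta|\Phi_{D_1}-\Phi_{D_2}|\le2^{B/2}\|\Phi_{D_1}-\Phi_{D_2}\|\le\zeta.$$

(b) Let $w=1/(N+1)$ and use the same points $x_0,\dots,x_L$. Construct a scheme without labels as follows. Replace each unlabeled point independently by $x_0$ with probability $1-w$, supply $N$ copies of $(x_0,1)$, and run the given predictor.

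The argument in (a), with $\rho=1$, gives hard distributions $D_1,D_2$ for this scheme and a target with $f(x_0)=1$. Put $D_m'=(1-w)\delta_{x_0}+wD_m$. This population has heterogeneity $1+w$. With probability $w(1-w)^N\ge w/e$, all labeled examples equal $x_0$ and the test point comes from $D_m$. For every $(\omega,\theta)$, the original error is therefore at least $w/e$ times that of the constructed scheme.

For an interactive protocol with $b$ bits, fix the best deterministic server strategy for the given seed, target and population. It assigns a bit to each transcript of length below $b$, so it has a description of $2^b$ bits. Take this description as $\theta$, and let the device simulate the interaction. ∎

**Remark.** Giving devices distinct names does not help in large populations. Average the $M$ named predictors, take the hard pair for this average, and assign its two distributions to the names at random. Hoeffding's bound, applied to the $2^B$ values of $\theta$, shows that the expected error falls by at most $O(\sqrt{B/M})$.

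**Proof of Theorem 4.** Put
$$k=\lfloor v/3\rfloor,\qquad M=1+\Big\lfloor\frac{\kappa-1}{4\epsilon}\Big\rfloor,\qquad\xi=\frac{0.7^{kM}-0.69^{kM}}{k}.$$

*Step 1: a code.* For large $q\ge200$, there is a list $C$ of words in $[q]^M$ with two properties.

1. Any two words in the list agree in at most two positions.
2. For all $\phi_1,\dots,\phi_M:[q]\to[0,1]$, the averages of $\prod_m\phi_m(z_m)$ over $z\in C$ and over $z\in[q]^M$ differ by at most $\xi$.

Indeed, draw $\lceil qM/\xi^2\rceil$ independent uniform words. The first property fails with probability at most $|C|^2M^3/q^3$. By multilinearity, it suffices to check the second for Boolean $\phi_m$. By Hoeffding's inequality, it fails with probability at most $2^{qM+1}e^{-2qM}$. Both bounds tend to zero as $q$ grows.

*Step 2: the class and the population.* Let $\mathcal X=\{*\}\cup([k]\times[M]\times[q])$. For each $z^1,\dots,z^k\in C$, include the hypothesis equal to $1$ exactly at the points $(i,m,z_m^i)$. Shattering four points with the same $i$ would require two different words agreeing in three positions. So the VC dimension is at most $3k\le v$.

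Draw the target's words independently from $C$, and draw independent uniform decoys $u_m^i\in[q]$. Device $m$ puts mass $1-4\epsilon$ on $*$. For each $i$, it puts mass $2\epsilon/k$ on each of $(i,m,z_m^i)$ and $(i,m,u_m^i)$, adding the masses if they coincide. The heterogeneity is $1+4\epsilon(M-1)\le\kappa$.

*Step 3: a fixed global model rarely works.* Fix $(\omega,\theta)$. Let $e_{im}$ be the average of device $m$'s error probabilities at its $i$th pair of points, and let $Z=\sum_{i,m}e_{im}$. Then $\mathcal E(\omega,\theta)\ge4\epsilon Z/(kM)$. Each $e_{im}$ depends only on $(z_m^{i'},u_m^{i'})_{i'\le k}$, so it is also defined for words outside $C$.

First let the words be uniform in $[q]^M$. Condition on all unordered pairs $\{z_m^i,u_m^i\}$. This fixes the device distributions and hence their prediction probabilities. For each pair of distinct points, $e_{im}$ takes two values summing to $1$ with equal probability, independently across pairs. A pair coincides with probability $1/q$, also independently. By convexity,
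$$\mathbb E\exp(-Z)\le\Big(\frac{1+e^{-1}}2+\frac1q\Big)^{kM}\le0.69^{kM}.$$

Now replace the $k$ words, one at a time, by draws from $C$. With the decoys and other words fixed, $\exp(-Z)$ has the product form in property 2. Each replacement changes its mean by at most $\xi$. For the actual random instance, therefore, $\mathbb E\exp(-Z)\le0.7^{kM}$.

By Jensen's inequality,
$$\exp\big(-\mathbb E\min_\theta Z\big)\le\sum_\theta\mathbb E\exp(-Z)\le2^B\,0.7^{kM}.$$
A scheme with error at most $\epsilon$ on every instance must then satisfy
$$kM/4\ge\mathbb E\min_\theta Z\ge0.35\,kM-B\ln2.$$
Hence $B\ge kM/7\ge k(\kappa-1)/(28\epsilon)$. ∎

### A.4 Analysis under Overlap

**Lemma 2.** *Let $\lambda<\infty$ and $0<\epsilon\le1/2$. There are a countable class $\mathcal G\supseteq\mathcal F$ of VC dimension $v$, a random total order on $\mathcal G$, and $\delta\in(0,\epsilon)$ with $1/\delta=O(\lambda^3\epsilon^{-2}\log(\lambda/\epsilon))$, such that the following holds. Fix any distribution $\mu$ and any $f\in\mathcal F$, and measure distance by $\mu(h\ne h')$. With probability at least $1-\epsilon$, some $h\in\mathcal G$ within $\epsilon$ of $f$ precedes every other member of $\mathcal G$ within $\delta$ of $h$.*

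**Proof.** Put $\alpha=\epsilon/(2\lambda+2)$. Let $t=O((v/\alpha)\log(1/\alpha))$ be the sample size in (F4) with $\beta=1/2$. Define $r_\lambda=\lambda+1$ and $r_i=t+\lambda r_{i+1}+1$ for $i<\lambda$.

For a function $h:\mathcal X\to\{0,1\}$ and $U\subseteq\mathcal X$, let $\mathcal F[h,U]$ be the members of $\mathcal F$ agreeing with $h$ on $U$. Set
$$E_i=\{h:\operatorname{Ldim}\mathcal F[h,U]\ge i\text{ whenever }|U|\le r_i\},\qquad\mathcal G=\bigcup_{i=0}^\lambda E_i.$$
Then $\mathcal F\subseteq E_0$. On any $\lambda+1$ points, each member of $\mathcal G$ agrees with a member of $\mathcal F$. So $\mathcal G$ has the same VC and Littlestone dimensions as $\mathcal F$. It is countable, because each member is determined by the positions of an online learner's at most $\lambda$ mistakes along an enumeration of $\mathcal X$.

The *level* of $h$ is the largest $i$ with $h\in E_i$. Order $\mathcal G$ by decreasing level, breaking ties by independent uniform priorities in $[0,1]$.

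Consider the balls in $\mathcal G$ around $f$ of radii $0,2\alpha,\dots,(2\lambda+2)\alpha=\epsilon$. Two consecutive ones, of radii $R$ and $R+2\alpha$, have the same maximum level $i$. We claim that the ball of radius $R+\alpha$ contains at most
$$K_0=(t+1)^v r_0^\lambda$$
members of level $i$. If $i=\lambda$, then (F1) gives $|E_\lambda|\le1$. So assume $i<\lambda$.

By (F4), fix a set $U_0$ of at most $t$ points such that members of $\mathcal G$ agreeing on $U_0$ are within $\alpha$. Fix a level-$i$ member $h$ of the ball of radius $R+\alpha$. We build a decision tree starting from $\mathcal F[h,U_0]$.

Suppose the current subclass $V$ has dimension $i'>i$. For each $x$, let $g(x)$ be a label whose restriction of $V$ has the largest Littlestone dimension. Then $g$ agrees with $h$ on $U_0$. If $g$ belonged to $E_{i+1}$, it would lie within $R+2\alpha$ of $f$ and have level above $i$, a contradiction. So some $U$ with $|U|\le r_{i+1}$ has $\operatorname{Ldim}\mathcal F[g,U]\le i$.

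Query the points of $U$ in order, stopping at the first disagreement with $g$. This creates at most $r_{i+1}+1$ branches. The branch with no disagreement has dimension at most $i$. By (F1), the others have dimension below $i'$. Repeating gives at most $r_0^\lambda$ leaves, each of dimension at most $i$ and reached within $\lambda r_{i+1}$ queries.

Suppose two members of $E_i$ agree with $h$ on $U_0$, reach the same leaf, and differ at a point $x$. Together, $U_0$, the queries and $x$ comprise at most $r_i$ points. Both restrictions of the leaf at $x$ therefore have dimension at least $i$, contradicting (F1). Each pattern on $U_0$ thus accounts for at most $r_0^\lambda$ members. Sauer's lemma proves the claim.

We have $\ln K_0=O(\lambda^2\log(\lambda/\epsilon))$. Divide $[R,R+\alpha]$ into $\lceil(\ln K_0)/\epsilon\rceil$ equal steps, and let $\delta$ be their length. Across some step $[R',R'+\delta]$, the number of level-$i$ members in the ball grows by a factor of at most $e^\epsilon$. With probability at least $e^{-\epsilon}\ge1-\epsilon$, the first member of the larger ball lies in the smaller one. Its $\delta$-neighborhood lies inside the larger ball, so it has the required property. ∎

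**Proof of Theorem 5.** The seed contains the order from Lemma 2 and an independent uniform $B$-bit hash of each member of $\mathcal G$. Take
$$n=O\Big(\frac{v}{c\delta}\log\frac1{c\delta}\Big),\qquad B=\big\lceil v\log_2(n+1)+\log_2(1/\epsilon)\big\rceil.$$
For each labeling of its sample, a device lists the first member of $\mathcal G$ with that labeling, if there is a first one. The list has at most $(n+1)^v$ members. Given $\theta$, the device predicts with a listed member whose hash is $\theta$, or with $0$ if there is none.

Apply Lemma 2 with $\mu=\bar D$. When it supplies $h$, take $\theta$ to be the hash of $h$. By (F4), with probability at least $1-\epsilon$, every member of $\mathcal G$ agreeing with $h$ on device $m$'s sample is within $c\delta$ of $h$ under $D_m$. Since $D_m\ge c\bar D$, it is within $\delta$ under $\bar D$. So $h$ is on the device's list.

The list and $h$ do not depend on the hashes. Another listed member therefore has the same hash with probability at most $\epsilon$. Finally, the error of $h$ averaged over devices is $\bar D(h\ne f)\le\epsilon$. Adding the three failure probabilities gives error at most $4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎
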